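\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}

\begin{document}
\title{Short proofs of stability for Ising energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the four theorems of Fukushima-Kimura, Sakai, Toyokawa and Ueda on the stability of Ising Hamiltonians. For perturbations of the coefficients, one inequality gives order preservation with twice their tolerance. For independent standard Gaussian coefficients, it also gives a ground state estimate that contains both of theirs. For the removal of weakly coupled spins from a one-dimensional torus with independent standard Gaussian couplings and no field, we recover their theorem, with the same constants, from the fact that the range of the Hamiltonian is at least the sum of the absolute couplings. We close with a version of that theorem for graphs of bounded degree without isolated vertices, under a degree-dependent restriction on the removal threshold.
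\end{abstract}

\section{Introduction}

Many combinatorial optimization problems can be encoded as the search for a ground state of an Ising Hamiltonian $H$ (see \cite{L14}). A machine that carries out this search has limited precision and memory, so the function it minimizes is only an approximation of $H$. Exact ground states are sensitive to such errors \cite{AMH18}. It is therefore reasonable, as proposed in \cite{HKKS19}, to accept an error in energy equal to a small fraction of the range of $H$. With this criterion, Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU} studied three questions.
\begin{enumerate}[label=(\arabic*)]
\item How accurate must the coefficients be for the order of the energy levels to survive, up to the accepted error?
\item For Gaussian coefficients, how likely is it that minimizing the perturbed Hamiltonian gives an acceptable solution?
\item Can many weakly coupled spins be ignored altogether?
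\end{enumerate}
Their answers are Theorem 3.2 for the first question, Theorems 3.4 and 3.7 for the second, and Theorem 4.1, on the one-dimensional torus, for the third. The last has the longest proof. We prove all four statements at full strength, without using any result of \cite{FSTU}.

For the first two questions, we keep the variance argument of \cite{HKKS19} but measure $H$ from the midpoint of its range. This gains a factor of two, which is at least as much as the combinatorial method of \cite{FSTU} gains. The spin and link overlaps, the counting estimates for them (Lemma 3.5 and Proposition 3.6 there), and the choice between two approaches all become unnecessary.

For the third question, we exhibit two configurations whose energies differ by at least the sum of all the absolute couplings. The crudest upper bound on the error then suffices, and stability follows from Chebyshev's inequality, which is also the tool used in \cite{FSTU}. There is no need to expand the energy difference, to control the smallest coupling, or to condition on the set of ignored spins. To count these spins we look only at the even sites, which are independent. This replaces the second moment calculation and the Paley--Zygmund inequality.

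Section \ref{sec:setting} fixes the notation. Section \ref{sec:coeff} treats questions (1) and (2). Section \ref{sec:graph} treats question (3), together with an extension proposed in \cite[Section 4.2]{FSTU}.

\section{Setting and questions}\label{sec:setting}

Throughout, $G=(V,E)$ is a finite simple graph with $N\ge1$ vertices and maximum degree $\deg G$, and
\begin{equation}\label{eq:H}
H(\sigma)=-\sum_{b=\{x,y\}\in E}J_b\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x,
\qquad \sigma\in\{-1,1\}^V,
\end{equation}
with real coefficients. We put
\[
R_H=\max H-\min H,\qquad v_H=\sum_{b\in E}J_b^2+\sum_{x\in V}h_x^2,\qquad k_G=|E|+|V|.
\]

Let $\vep,\delta>0$. A \emph{$\delta$-perturbation} of $H$ is a function $H_\delta$ of the form \eqref{eq:H}, on the same graph, in which each coefficient differs from that of $H$ by at most $\delta$. The set of \emph{weakly coupled} vertices is
\[
U=\{x\in V:\ |h_x|<\delta,\ \text{and } |J_b|<\delta \text{ for every edge } b\ni x\},
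\]
and the largest error that can result from ignoring their spins is
\[
D=\max\{|H(\sigma)-H(\tau)|:\ \sigma_x=\tau_x\text{ for all }x\notin U\}.
\]
In zero field, $U$ is the set called $V\setminus V_0$ in \cite{FSTU}, and $D=\sup_{\sigma,\tau}|H(\sigma)-H(\sigma_{V_0},\tau_{V\setminus V_0})|$. The three questions now take the following form.
\begin{enumerate}[label=(\arabic*')]
\item For which $\delta$ does $H_\delta(\sigma)\ge H_\delta(\tau)$ imply $H(\sigma)\ge H(\tau)-\vep R_H$?
\item With what probability does a minimizer $\tilde\sigma$ of $H_\delta$ satisfy $H(\tilde\sigma)-\min H\le\vep R_H$?
\item Given $C>0$ and $0\le\alpha<1$, with what probability do we have both $D<\vep R_H$ and $CN^\alpha\le|U|<N$?
\end{enumerate}

\section{Stability under a perturbation of the coefficients}\label{sec:coeff}

\subsection{Order preservation}

The bound $R_H\ge\sqrt{v_H}$ is due to \cite{HKKS19}. The extra factor of two below is an instance of Popoviciu's classical inequality between variance and range (see \cite{BD00}).

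\begin{lemma}\label{lem:l2}
Every Hamiltonian of the form \eqref{eq:H} satisfies $R_H\ge2\sqrt{v_H}$.
\end{lemma}

\begin{proof}
Let $z=(\max H+\min H)/2$, so that $|H-z|\le R_H/2$. The functions $1$, $\sigma_x$ ($x\in V$) and $\sigma_x\sigma_y$ ($\{x,y\}\in E$) are orthonormal for the uniform measure on $\{-1,1\}^V$. Hence
\[
v_H+z^2=2^{-N}\sum_\sigma\bigl(H(\sigma)-z\bigr)^2\le R_H^2/4.\qedhere
\]
\end{proof}

The next theorem answers question (1'). It contains \cite[Theorem 3.2]{FSTU}, where the hypothesis is $\delta k_G\le\frac12\vep\sqrt{v_H}$.

\begin{theorem}\label{thm:order}
Suppose that $\delta k_G\le\vep\sqrt{v_H}$, and let $H_\delta$ be a $\delta$-perturbation of $H$. Then $H_\delta(\sigma)\ge H_\delta(\tau)$ implies $H(\sigma)\ge H(\tau)-\vep R_H$.
\end{theorem}

\begin{proof}
There are $k_G$ terms in \eqref{eq:H}, so $|H-H_\delta|\le\delta k_G$ everywhere. If $H_\delta(\sigma)\ge H_\delta(\tau)$, then
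\[
H(\tau)-H(\sigma)\le2\delta k_G\le2\vep\sqrt{v_H}\le\vep R_H.\qedhere
\]
\end{proof}

\subsection{Ground states}

We turn to question (2'). Write $\gamma(k;\cdot)$ for the chi-square distribution function with $k$ degrees of freedom.

\begin{theorem}\label{thm:ground}
Let the $J_b$ and $h_x$ be independent standard Gaussian variables. With probability at least
\[
1-\gamma\bigl(k_G;(\delta k_G/\vep)^2\bigr),
\]
every minimizer $\tilde\sigma$ of every $\delta$-perturbation of $H$ satisfies $0\le H(\tilde\sigma)-\min H\le\vep R_H$.
\end{theorem}

\begin{proof}
Since $v_H$ is chi-square with $k_G$ degrees of freedom, the displayed number is the probability that $\delta k_G\le\vep\sqrt{v_H}$. On that event, apply Theorem \ref{thm:order} with $\tau=\tilde\sigma$ and with $\sigma$ a minimizer of $H$.
\end{proof}

\subsection{Comparison with the earlier estimates}

Each of the three lower bounds for question (2') in \cite{FSTU} has the form $1-\gamma(k_G;(\delta K/\vep)^2)$. As $\gamma(k_G;\cdot)$ is nondecreasing, Theorem \ref{thm:ground} implies such a bound whenever $k_G\le K$. This holds in all three cases:
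\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Statement in \cite{FSTU} & $K$ & Reason for $k_G\le K$\\ \hline
Theorem 3.4 & $2k_G$ & immediate\\
Theorem 3.7 & $(\deg G+1)N$ & $k_G\le(\frac12\deg G+1)N$\\
Example 3.8 (complete graph) & $(N+1)^2/2$ & $k_G=N(N+1)/2$
\end{tabular}
\end{center}

\section{Stability under the removal of vertices}\label{sec:graph}

On any graph, we have
\begin{equation}\label{eq:D}
D<2\delta\,\ell\qquad\text{if $H$ has at most $\ell$ nonzero terms, where $\ell\ge1$.}
\end{equation}
Indeed, a term that involves a spin in $U$ has a coefficient of absolute value less than $\delta$, so it varies by less than $2\delta$. The other terms do not vary.

For a standard Gaussian variable $g$, we write
\[
\theta=\mP(|g|<\delta)\in(0,1),\qquad \mu=\mE|g|=\sqrt{2/\pi}.
\]
The variance of $|g|$ is $1-2/\pi$.

\subsection{The one-dimensional torus}

In this subsection $V=\{1,\dots,N\}$ with $N\ge3$, and
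\begin{equation}\label{eq:torus}
H(\sigma)=-\sum_{i=1}^NJ_i\,\sigma_i\sigma_{i+1},\qquad\sigma_{N+1}=\sigma_1.
\end{equation}
The following answer to question (3') is \cite[Theorem 4.1]{FSTU}, except that the event $A$ is no longer required to lie in $\{0<|U|<N\}$.

\begin{theorem}\label{thm:torus}
Let the $J_i$ in \eqref{eq:torus} be independent standard Gaussian variables, let $0<\delta<\vep/\sqrt{2\pi}$, and put
\[
q_N=\frac{1-\frac2\pi}{N\Bigl(\sqrt{\frac2\pi}-\frac{2\delta}{\vep}\Bigr)^2}.
\]
For every $N\ge3$ and every event $A$,
\begin{equation}\label{eq:a}
\mP\bigl(\{D<\vep R_H\}\cap A\bigr)\ge\mP(A)-q_N.
\end{equation}
Moreover, given $C>0$ and $0\le\alpha<1$, for all sufficiently large $N$,
\begin{equation}\label{eq:b}
\mP\bigl(D<\vep R_H,\ CN^\alpha\le|U|<N\bigr)
\ge\Bigl(1-\frac{C}{N^{1-\alpha}\theta^2}\Bigr)^2\frac1{1+\frac{1+2\theta-3\theta^2}{N\theta^2}}-\theta^N-q_N.
\end{equation}
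\end{theorem}

We need one deterministic lemma. Its proof combines two familiar moves: satisfying the bonds of a path one after another, as in \cite[Lemma 4.2]{FSTU}, and reversing the spins on one side of a cut, as in \cite[Lemma 2]{HKNP}.

\begin{lemma}\label{lem:l1}
For arbitrary real couplings, the Hamiltonian \eqref{eq:torus} satisfies $R_H\ge S:=\sum_{i=1}^N|J_i|$.
\end{lemma}

\begin{proof}
Let $M$ be the largest even integer less than $N$. Since $N\ge3$, we have $M\ge N/2$. The average of $|J_1|+\dots+|J_M|$ over the $N$ rotations of the labels is $MS/N$, so we may assume that this sum is at least $S/2$. The sites $1,\dots,M+1$ are distinct, so we can choose spins successively to obtain a configuration $\sigma$ with $J_i\sigma_i\sigma_{i+1}=|J_i|$ for $1\le i\le M$. Reversing the spins at $2,4,\dots,M$ changes the sign of these $M$ terms and leaves the others alone. It therefore raises the energy by $2(|J_1|+\dots+|J_M|)\ge S$.
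\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
If $D\ge\vep R_H$, then $\vep S\le D<2\delta N$ by Lemma \ref{lem:l1} and \eqref{eq:D}. The variable $S/N$ has mean $\mu>2\delta/\vep$ and variance $(1-2/\pi)/N$. By Chebyshev's inequality,
\[
\mP(D\ge\vep R_H)\le\mP(S/N<2\delta/\vep)\le q_N,
\]
which proves \eqref{eq:a}.

Now let $a=CN^\alpha$. Distinct even sites have no edge in common, so they belong to $U$ independently, each with probability $\theta^2$. If $Z$ is the number of even sites in $U$, Markov's inequality gives the usual Chernoff bound
\begin{equation}\label{eq:count}
\mP(|U|<a)\le\mP(Z<a)\le2^a\,\mE\bigl[2^{-Z}\bigr]=2^a(1-\theta^2/2)^{\lfloor N/2\rfloor}=:r_N.
\end{equation}
Also $\mP(|U|=N)=\theta^N$. By \eqref{eq:a} with $A=\{a\le|U|<N\}$, the left side of \eqref{eq:b} is at least
\[
1-r_N-\theta^N-q_N.
\]
For large $N$ this exceeds the right side of \eqref{eq:b}. Indeed, $r_N$ decays exponentially because $\alpha<1$, whereas the first term on the right of \eqref{eq:b} is eventually at most $1-c/(N\theta^2+c)$, where $c=1+2\theta-3\theta^2=(1-\theta)(1+3\theta)>0$.
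\end{proof}

\begin{remark}
The theorem does not specify how large $N$ must be, but the numerical examples of \cite{FSTU} use \eqref{eq:b} in the explicit range $a\le m:=N\theta^2$. For completeness, we recall how their Paley--Zygmund argument gives this range. Sites $x$ and $y$ both lie in $U$ with probability $\theta^2$, $\theta^3$ or $\theta^4$, according as they are equal, adjacent or neither. So $\mE|U|=m$ and $\mE|U|^2=m(m+c)$. By the Cauchy--Schwarz inequality,
\[
(m-a)^2\le\bigl(\mE\bigl[|U|\,\mathbf 1_{\{|U|\ge a\}}\bigr]\bigr)^2\le m(m+c)\,\mP(|U|\ge a).
\]
Using this in place of \eqref{eq:count} yields \eqref{eq:b} whenever $N\ge3$ and $a\le m$.
\end{remark}

\subsection{Generalization to bounded degree}

In \cite[Section 4.2]{FSTU} it is proposed to include external fields and to replace the torus by a graph of bounded degree, and frustration is identified as the obstacle. If we accept a narrower range of $\delta$, we can avoid frustration by fixing all spins outside an independent set. Splitting the variables into fixed and greedily chosen ones is a standard device in constraint satisfaction; see, for example, \cite{BMO}. Nothing in this subsection is needed for the theorems above.

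\begin{theorem}\label{thm:general}
Suppose that $G$ has no isolated vertex and that $\deg G\le\Delta$. Let the couplings be independent standard Gaussian variables. Let the fields be either all zero, or standard Gaussian variables independent of each other and of the couplings. Put
\[
n=\Bigl\lceil\frac N{\Delta+1}\Bigr\rceil,\qquad t=\frac{(\Delta+1)(\Delta+2)\,\delta}{2\vep},
\]
and assume that $t<\mu$. Then, for every $a>0$,
\[
\mP\bigl(D<\vep R_H,\ a\le|U|<N\bigr)\ge1-\frac{1-\frac2\pi}{n(\mu-t)^2}-2^a\Bigl(1-\frac{\theta^{\Delta+1}}2\Bigr)^n-\theta^n.
\]
For $a=CN^\alpha$ with $0\le\alpha<1$, the right side tends to $1$ as $N\to\infty$ with $\Delta,\vep,\delta,C,\alpha$ fixed.
\end{theorem}

\begin{proof}
By repeatedly selecting a vertex and discarding it along with its neighbors, we find an independent set $I$ of size $n$. Set all spins outside $I$ equal to $1$. Up to an additive constant, $H$ becomes
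\[
-\sum_{x\in I}g_x\sigma_x,\qquad g_x=h_x+\sum_{b\ni x}J_b.
\]
Distinct vertices of $I$ involve disjoint sets of coefficients, so the $g_x$ are independent centered Gaussian variables, with standard deviations $s_x\ge1$. Thus $R_H\ge2T$, where $T=\sum_{x\in I}|g_x|/s_x$. On the other hand, \eqref{eq:D} gives $D<2\delta k_G\le\delta(\Delta+2)N\le2\vep tn$. By Chebyshev's inequality,
\[
\mP(D\ge\vep R_H)\le\mP(T/n<t)\le\frac{1-\frac2\pi}{n(\mu-t)^2}.
\]
The events $\{x\in U\}$, $x\in I$, are independent as well, and their probabilities lie between $\theta^{\Delta+1}$ and $\theta$. Hence $\mP(|U|=N)\le\theta^n$ and, as in \eqref{eq:count}, $\mP(|U|<a)\le2^a(1-\theta^{\Delta+1}/2)^n$. A union bound finishes the proof.
\end{proof}

The proof also shows that, for fixed $\Delta$, the range $R_H$ is at least a constant times $N$ with probability tending to $1$, as the simulations on tori in \cite{FSTU} suggested. In zero field this already follows from the deterministic bound $-\min H\ge\frac1{2\Delta}\sum_b|J_b|$ of \cite[Lemmas 4 and 5]{HKNP}. We do not address the further question, raised in \cite{FSTU}, of the limit of $R_H/N$ on higher-dimensional tori.

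\end{document}
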